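# Tangential and Superlinear Convergence of the Damped BFGS SQP Method in Any Dimension: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential quadratic programming (SQP) method with Powell's damped BFGS update and unit steps, near a strong solution at which the Hessian of the Lagrangian may be indefinite. Its iterates are commonly observed to converge q-superlinearly and tangentially to the active constraints. We prove that this behavior is typical, with no upper limit on the dimension. To the objective of any problem with Lipschitz continuous second derivatives we add, once, a random function that vanishes to second order at the solution and whose Hessian has an arbitrarily small Lipschitz constant. The unmodified method then converges tangentially and one-step q-superlinearly, with a probability that tends to one as the starting point approaches the solution. This holds along almost every direction of approach if there are at least two degrees of freedom and the initial matrix is a generic positive definite matrix exceeding the Hessian of the Lagrangian. A quantitative version holds for nearly tangential starts with matrices close, but not too close, to an augmented Lagrangian Hessian. Nothing is assumed about the generated matrices.

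## 1. Introduction

This paper concerns the local behavior of the SQP method for the problem

$$\min_x\ f(x)\quad\text{subject to: } g(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$. Given $x_k$ and a positive definite matrix $B_k$, the method computes the solution $s_k$ and the multiplier $\lambda_{k+1}$ of

$$\min_s\ \nabla f(x_k)^Ts+\tfrac12 s^TB_ks\quad\text{subject to: } \nabla g(x_k)^Ts+g(x_k)\le 0. \tag{1.2}$$

We take unit steps, $x_{k+1}=x_k+s_k$. Let $L=f+\lambda^Tg$ and $y_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1})$. Powell's update [Pow78a] is $B_{k+1}=U(B_k,s_k,\bar y_k)$, where

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad \bar y=ty+(1-t)Bs. \tag{1.3}$$

Here $t=1$ if $s^Ty\ge\zeta s^TBs$, for a fixed $\zeta\in(0,1)$. Otherwise the update is *damped*, and $t=(1-\zeta)s^TBs/(s^TBs-s^Ty)$.

Boggs, Tolle and Kearsley [BogTK93] combine this update with a smooth merit function. To show that their function accepts unit steps, they assume that the iterates converge q-superlinearly and *tangentially*, meaning that the angle between $s_k$ and the tangent space of the active constraints tends to zero. Drawing on [BogT89], [BogT94] and on computational experience, they regard the tangential assumption as mild. The question addressed here is why the method should behave in this way.

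The classical theory does not answer it. One-step q-superlinear convergence is known when the Hessian of the Lagrangian is positive definite [Han76], [BogTW82]. In the indefinite case Powell [Pow78b] assumed convergence and obtained an r-superlinear rate. Reduced Hessian methods have a two-step rate [NocO85], and the examples in [Byr85] and [Yua85] show that an accurate reduced Hessian does not ensure a one-step rate. A related example for stabilized SQP appears in [WuWH26]. A one-step rate can be recovered by changing the update to one based on an augmented Lagrangian [Tap88], [ByrTZ92]. The difficulty with (1.3) is that a single step with a substantial normal component can spoil an accurate matrix, however close it is to the solution.

We use smoothed analysis in the sense of Spielman and Teng [SpiT04]. The problem is arbitrary, subject to the standard local hypotheses, and its objective is perturbed by a random function no larger than an arbitrarily small cubic term. The algorithm is left unchanged. We prove that tangential and one-step q-superlinear convergence occur with probability approaching one in two settings. Theorem 3.1 treats nearly tangential starts with a nearly, but not exactly, accurate matrix. Theorem 3.2 treats starts along almost every direction with a generic matrix that overestimates the Hessian, such as a large multiple of the identity when the reduced Hessian has distinct eigenvalues. It requires $p\ge2$, where $p$ is the number of degrees of freedom. These theorems make no assertion about an individual unperturbed problem.

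The perturbation does not force tangential steps directly. If the current error is $r$, it moves the next iterate by $O(r^2)$, which is only the order of the normal error. The symmetric secant equation, however, stores the perturbation in the matrix and returns it, magnified, one step later. To exploit this we show that successive error ratios of BFGS are summable to small powers, whereas the usual argument gives only square summability. The same estimate yields, for affine active constraints and without perturbation, the local asymptotic rate $\exp(-ck^2/p)$ (Theorem 3.3). The nonasymptotic bounds for classical BFGS in [RodN21a] and [JinM23] have the form $(C/k)^{k/2}$; rates with $k^2$ in the exponent were obtained in [RodN21b] for greedy variants.

The paper is arranged as follows. In §2 we describe the perturbation and establish the basic estimates. In §3 we prove the convergence theorems, and §4 comments on their scope. Standard facts on eigenvalues, trace functions and spectral projections are used as in [Bha97].

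## 2. The Iteration Near a Solution

The following assumption holds throughout.

**A1:** The functions $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$, and $(x^*,\lambda^*)$ is a strong solution of (1.1). That is, the active constraint gradients are linearly independent, and strict complementarity and the second order sufficient conditions hold.

Let $g_a$ be the vector of active constraints, $A=\nabla g_a(x^*)$, and $W=\nabla^2_{xx}L(x^*,\lambda^*)$. Let $\mathcal T$ be the null space of $A^T$, and suppose $p=\dim\mathcal T\ge1$. The orthogonal projection onto $\mathcal T$ is $P$, and $Q=I-P$. For a unit vector $u$ we write $\Pi(u)=I-uu^T$. Norms are Euclidean or spectral, except that $|\cdot|_F$ is the Frobenius norm. We translate so that $x^*=0$.

Fix $\omega>0$ and a smooth function $\chi$ that equals one on $[1,2]$ and has support in $(1/2,4)$. Let $\xi=(\xi_0,\xi_1,\dots)$ be independent vectors, uniformly distributed in the unit ball of $\Re^n$. We replace $f$ by $f+\varphi_\xi$, where

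$$\varphi_\xi(x)=\omega\sum_{j\ge0}4^{-j}\chi(2^j|x|)\,\xi_j^Tx. \tag{2.1}$$

At most three terms are nonzero at any point. For $i\le3$ and $x\neq 0$, the derivatives of order $i$ are $O(\omega|x|^{3-i})$. Hence $\nabla^2\varphi_\xi$ has Lipschitz constant $O(\omega)$, and the perturbed problem satisfies **A1** with the same $x^*$, $\lambda^*$ and $W$. All probabilities and expectations refer to $\xi$.

Fix $\theta\in(0,1/2)$. We call a run of the method *$\theta$-regular* if it is infinite, the matrices $B_k$ and $B_k^{-1}$ are bounded, only finitely many updates are damped, and

$$\sum_k\left(\frac{|Qs_k|}{|s_k|}\right)^\theta<\infty,\qquad S=\sum_k\left(\frac{|x_{k+1}|}{|x_k|}\right)^\theta<\infty. \tag{2.2}$$

Such a run converges to $x^*$ tangentially and one-step q-superlinearly. By the arithmetic-geometric mean inequality it also satisfies

$$|x_k|\le |x_0|\,(S/k)^{k/\theta}. \tag{2.3}$$

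We compare $B_k$ with a matrix of the following kind.

**A2:** $\hat B$ is positive definite, $\hat B-W$ is positive semidefinite, and $(\hat B-W)P=0$.

The augmented Lagrangian Hessian $W+\rho AA^T$ qualifies for large $\rho$. Both the method and $\theta$-regularity are invariant under linear changes of variables. In the estimates we therefore use coordinates in which $\hat B=I$, so that

$$WP=PW=P,\qquad I-W\succeq0.$$

The function (2.1) is still the one defined in the original coordinates. Put

$$r_k=|x_k|,\qquad \gamma_k=\frac{r_{k+1}}{r_k},\qquad \epsilon_k=\frac{|Qx_k|}{r_k},\qquad \Delta_k=B_k-I,\qquad E_k=P\Delta_kP.$$

If $x_k=0$, we set all later iterates equal to zero and the corresponding $\epsilon_i$, $i\ge k$, equal to one. Let $v_k\in\mathcal T$ be a unit vector with $Px_k=|Px_k|v_k$.

Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $f,g,\hat B,\omega,\chi,\zeta$ and $\theta$. They do not depend on $\xi$, on $k$, or on the quantities $N,\beta,\delta$ introduced below.

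Our first proposition describes one step. Inequality (2.5) is a bounded deterioration estimate of the type introduced in [BroDM73].

**Proposition 1.** *There is a $\delta_0>0$ such that the following hold whenever $0<r_k\le\delta_0$ and $|\Delta_k|_F\le\delta_0$.*

*(i) The active set of (1.2) is that of $x^*$, and*

$$\gamma_k\le C(|\Delta_k|+r_k),\qquad |Qx_{k+1}|\le Cr_k^2,\qquad \epsilon_{k+1}|P\Delta_kx_k|\le Cr_k^2. \tag{2.4}$$

*(ii) If also $\epsilon_k\le\delta_0$, then the update is undamped, $|Qs_k|\le C(\epsilon_k+r_k)|s_k|$, and*

$$|\Delta_{k+1}|_F\le|\Delta_k|_F+C(\epsilon_k+r_k), \tag{2.5}$$

$$|E_{k+1}-\Pi(v_k)E_k\Pi(v_k)|+|\gamma_kv_{k+1}-E_kv_k|\le C\big[(|\Delta_k|+\epsilon_k)(\gamma_k+\epsilon_k)+r_k\big]. \tag{2.6}$$

**Proof:** We omit the index $k$ and write $+$ for $k+1$. Let $(s,\mu)$ solve

$$Bs+\nabla g_a(x)\mu=-\nabla_xL(x,\lambda^*),\qquad \nabla g_a(x)^Ts=-g_a(x). \tag{2.7}$$

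The right sides are $-Wx+O(r^2)$ and $-A^Tx+O(r^2)$, so $s$ and $\mu$ are $O(r)$. Thus $\lambda_a^*+\mu>0$ and the other linearized constraints hold strictly. Hence (2.7) gives the solution of (1.2).

The second equation yields $Qx_+=O(r^2)$. Applying $P$ to the first then gives

$$x_++P\Delta x_+=P\Delta x+O(r^2). \tag{2.8}$$

This proves the bound on $\gamma$ and shows that $|P\Delta x|\le C(r_++r^2)$. The last inequality of (2.4) follows because $\epsilon_+r_+=|Qx_+|$ and $\epsilon_+\le1$.

For (ii), let $u=s/|s|$, $a=\Delta u$ and $h=y/|s|-u$. Then $Qu=O(\epsilon+r)$ and $h=(W-I)Qu+O(r)$. Consequently

$$h=O(\epsilon+r),\qquad Ph=O(r),\qquad u^Th=O(\epsilon^2+r),$$

and no damping occurs if $\delta_0$ is small. With $a_\perp=\Pi(u)a$ and $h_\perp=\Pi(u)h$, formula (1.3) becomes

$$\Delta_+=\Pi(u)\Delta\Pi(u)-\frac{a_\perp a_\perp^T}{1+u^Ta}+uh^T+hu^T-(u^Th)uu^T+\frac{h_\perp h_\perp^T}{1+u^Th}. \tag{2.9}$$

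We have $|\Pi(u)\Delta\Pi(u)|_F^2\le|\Delta|_F^2-|a|^2$. For $|\Delta|_F\le1/4$, the first term of (2.9) therefore has Frobenius norm at most $|\Delta|_F-2|a|^2$. The second has norm at most $\frac43|a|^2$, and the rest are $O(|h|)$. This proves (2.5).

Next, $Pa=O(\gamma+r)$ by (2.8). So $u^Ta=O(\gamma+\epsilon+r)$ and $|Pa_\perp|^2\le C|\Delta|(\gamma+\epsilon+r)$. Also $u=-v+O(\gamma+\epsilon)$. Multiplying (2.9) by $P$ on both sides now bounds the first term of (2.6). For the second, divide (2.8) by $r$ and use $x/r=v+O(\epsilon)$ and $x_+/r=\gamma v_++O(r)$. □

According to (2.6), the error matrix is compressed along the current direction, while the next direction is produced by a step of the power method. The following proposition controls every process of this form. Its notation is independent of the preceding definitions.

**Proposition 2.** *Let $E_0,\dots,E_K$ be symmetric $p\times p$ matrices and $u_0,\dots,u_K$ unit vectors. Suppose that for $k<K$ there are $\gamma_k,\eta_k\ge0$ with*

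$$|E_{k+1}-\Pi(u_k)E_k\Pi(u_k)|\le\eta_k,\qquad |\gamma_ku_{k+1}-E_ku_k|\le\frac{\gamma_k}{100}+\eta_k.$$

*Then, for every $\theta\in(0,1]$,*

$$\sum_{k<K}\gamma_k^\theta\le\frac{8000\,p}{\theta}\Big(|E_0|^\theta+\sum_{k<K}\eta_k^\theta\Big).$$

**Proof:** Put $\Phi(E)=\operatorname{tr}(E^2)^{\theta/2}$ and $\alpha_k=u_k^T(E_k^2)^{\theta/2}u_k$. For $\Pi=\Pi(u)$ we have $(\Pi E\Pi)^2\preceq\Pi E^2\Pi$, and the latter matrix has the same eigenvalues as $E^2-Euu^TE$. The function $X\mapsto\operatorname{tr}X^{\theta/2}$ is increasing and concave on positive semidefinite matrices. Its tangent inequality at $E^2$ gives

$$\Phi(\Pi E\Pi)\le\Phi(E)-\tfrac\theta2\,u^T(E^2)^{\theta/2}u,$$

first for nonsingular $E$ and then for all $E$ by continuity. By Weyl's inequality, a perturbation of norm $\eta$ changes $\Phi$ by at most $p\eta^\theta$. Summing, and using $\alpha_K\le\Phi(E_K)$, we obtain

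$$\sum_{k\le K}\alpha_k\le\frac{2p}\theta\Big(|E_0|^\theta+\sum_{k<K}\eta_k^\theta\Big).$$

It therefore suffices to prove

$$\gamma_k^\theta\le1600\,(\alpha_k+\alpha_{k+1}+\eta_k^\theta).$$

This is clear if $\eta_k\ge\gamma_k/100$. Otherwise scale so that $\gamma_k=1$. Then $|u_{k+1}-E_ku_k|\le1/50$ and $|E_{k+1}-E_k|\le2|E_ku_k|+\eta_k\le3$.

Let $v$ be the component of $u_{k+1}$ in the spectral subspace of $E_{k+1}$ for $[-1,1]$. If $|u_{k+1}-v|\ge1/2$, then $\alpha_{k+1}\ge1/4$ and we are done. If not, let $R$ be the spectral projection of $E_k$ for $[-20,20]$. Since $|E_kv|\le4$, we have $|(I-R)u_{k+1}|\le\frac15+\frac12$. Hence $|Ru_{k+1}|\ge0.7$ and $|RE_ku_k|\ge1/2$. It follows that $\alpha_k\ge20^{\theta-2}|RE_ku_k|^2\ge1/1600$. □

We now follow a run from an index at which it is in a favorable position. Let $0<\beta\le\delta$, with $\delta$ small, and let $(x_0,B_0)$ be fixed independently of $\xi$.

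**A3:** There is an index $N\ge0$ such that, for every $\xi$, the iteration is well defined up to index $N$ and

$$0<r_N\le\beta^3,\qquad |\Delta_N|\le\beta,\qquad \epsilon_N,\ \epsilon_{N+1}\le\beta.$$

If $N>0$, then also $\epsilon_{N+2}\le\beta$ and $r_i\ge r_N$ for all $i<N$.

Both of the main theorems will verify **A3** from conditions on the initial data. Define

$$\tau=\min\Big\{k\ge N:\ \sum_{i=N}^k\epsilon_i^\theta>\delta^\theta\Big\},$$

with $\tau=\infty$ if there is no such index.

**Proposition 3.** *Let **A1**–**A3** hold with $\delta$ sufficiently small. For $N\le k<\tau$, Proposition 1(ii) applies, $|\Delta_{k+1}|_F\le C\delta$, and $\gamma_k\le C\delta\le1/2$. For every finite $K\le\tau$,*

$$\sum_{k=N}^{K-1}\big(\gamma_k^\theta+r_k^{\theta/3}\big)\le C\beta^\theta+C\delta^\theta\sum_{k=N}^{K-1}\epsilon_k^\theta. \tag{2.10}$$

**Proof:** For $k<\tau$ we have $\sum_{i=N}^k\epsilon_i\le\delta$, because $\theta<1$. Induction with (2.4) and (2.5) gives the first assertions, together with $r_k\le2^{N-k}\beta^3$. By (2.6), Proposition 2 applies on $\mathcal T$ with $u_k=v_k$ and $\eta_k=C(\delta\gamma_k+\delta\epsilon_k+r_k)$. For small $\delta$ the resulting term $C\delta^\theta\sum\gamma_k^\theta$ can be absorbed on the left, which gives (2.10). □

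Thus small normal errors give small error ratios. We next prove a converse in expectation, for which an elementary integral bound is needed.

**Proposition 4.** *Let $F$ be twice continuously differentiable on a ball of radius $\ell r$ in $\Re^p$, with $I\preceq\nabla^2F\preceq3I$. Put $\sigma=|F|+r|\nabla F|+r^2$. For $0<\theta<1/2$,*

$$\int(\sigma/|F|)^\theta\,dz\le C(p,\ell,\theta)\,r^p.$$

**Proof:** By scaling, take $r=1$. Let $\phi$ be the restriction of $F$ to a chord parallel to a coordinate axis, and let $h>0$. The set where $|\phi'|\le\sqrt h$ has length at most $2\sqrt h$. Its complement consists of at most two intervals, on each of which $\phi$ is monotone with $|\phi'|\ge\sqrt h$. Hence $\{|\phi|\le h\}$ has length at most $6\sqrt h$, and $\int|\phi|^{-\theta}\le C$.

Let $M=\max|\phi'|$. If $M\le12\ell$, it follows that $\int|\phi'/\phi|^\theta\le C$. If $M>12\ell$, then $|\phi'|\ge M/2$ on the chord. The set $\{|\phi|\le hM\}$ then has length at most $4h$, and the same bound follows. Fubini's theorem and the subadditivity of $t\mapsto t^\theta$ complete the proof. □

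We write $\mathbb E[X;\,k<\tau]$ for the expectation of $X$ times the indicator of $\{k<\tau\}$.

**Proposition 5.** *Let **A1**–**A3** hold with $\delta$ sufficiently small. If $k>N$, or if $k=N=0$, then*

$$\mathbb E\big[\epsilon_{k+2}^\theta;\ k<\tau\big]\le C\,\mathbb E\big[\gamma_k^\theta+r_k^{\theta/3}+\delta^{\theta/2}\epsilon_k^\theta;\ k<\tau\big]. \tag{2.11}$$

**Proof:** We isolate one random coefficient and bound $\epsilon_{k+2}$ in terms of a strongly convex function of that coefficient.

*Step 1: Conditioning.* Consider the event that $k<\tau$ and that the original norm of $x_k$ lies in $[2^{-j},2^{1-j})$. By **A3** and Proposition 3, every earlier iterate has $r_i\ge r_k/(C\delta)$. For small $\delta$ these iterates lie outside the support of the $j$th term of (2.1). Changing $\xi_j$ therefore changes neither $x_0,\dots,x_k$ nor the occurrence of the event. When $k>0$ it also leaves $B_{k-1}$ and $\lambda_k$ unchanged.

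By Fubini's theorem and summation over $j$, it suffices to prove (2.11) on this event with all coefficients except $\xi_j$ fixed. Write $r=r_k$, and let $rz$ be the contribution of the $j$th term to the objective gradient at $x_k$. In the original coordinates this contribution is $\omega4^{-j}\xi_j$. Thus $z$ has a density bounded by $Cr^{-n}$ and lies in

$$\mathcal Z=\{z:\ |Pz|\le\ell r,\ |Qz|\le\ell r\}$$

for a constant $\ell$.

*Step 2: A scalar function of $z$.* For $k>N$, the matrix $B_k$ equals

$$B(z)=U(B_{k-1},s_{k-1},y^0_{k-1}+rz),$$

where $y_{k-1}^0$ is the value for $\xi_j=0$. For $k=0$ put $B(z)=B_0$. On $\mathcal Z$, the matrix $B(z)-I$ and its first two derivatives are $O(\delta)$, since $r/|s_{k-1}|=O(\delta)$ when $k>N$.

Put $J=\nabla g_a(x_k)$, and let $rq$ be the value of $\nabla_xL(x_k,\lambda^*)$ for $\xi_j=0$. For $z\in\mathcal Z$ define $s(z)$ and $\mu(z)$ by the scaled form of (2.7),

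$$B(z)s+J\mu=-q-z,\qquad J^Ts=-g_a(x_k)/r. \tag{2.12}$$

Then set

$$e=x_k/r+s,\qquad \tilde y=B(z)s+We+A\mu,\qquad D=U(B(z),s,\tilde y)-W,$$

$$w=DPs,\qquad F=w^Te.$$

For the values of $z$ that actually occur, $s=s_k/r$ and $e=x_{k+1}/r$, so $|e|=\gamma_k$. Throughout $\mathcal Z$,

$$e=O(\delta),\qquad Qe=O(r),\qquad \nu:=Qs=O(\epsilon_k+r).$$

The secant equation and (2.12) give

$$b:=Ds=\tilde y-Ws=-z+(Wx_k/r-q)+(A-J)\mu=O(r),\qquad w=b-D\nu. \tag{2.13}$$

In particular $\tilde y=s+O(\delta)$. Hence $D$ and its first two derivatives are bounded, and

$$D=I-W+O(\delta)\succeq-C\delta I. \tag{2.14}$$

For an actual value of $z$,

$$y_k=B_ks_k+\nabla_xL(x_{k+1},\lambda_{k+1})=r\tilde y+O(rr_{k+1}).$$

Thus $D=B_{k+1}-W+O(r_{k+1})$. Since $PW=P$, we get $r|F|\le C(|P\Delta_{k+1}x_{k+1}|+r_{k+1}^2)$. If $F\ne0$, then $x_{k+1}\ne0$, and (2.4) at index $k+1$ gives

$$\epsilon_{k+2}\le C\,\frac{r|e|^2}{|F|}. \tag{2.15}$$

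*Step 3: Convexity.* Let primes denote derivatives with respect to $z$ along a unit vector $v\in\mathcal T$. Differentiating (2.12) shows that the first two derivatives of $s$ and $\mu$ are bounded, and that

$$e'=-v+O(\delta),\qquad Qe'=\nu'=O(r).$$

By (2.13), $w=O(\delta)$, $w'=-v+O(\delta)$ and $w''=O(1)$. Therefore

$$F''=2w'^Te'+w''^Te+w^Te''=2+O(\delta).$$

So Proposition 4 applies on every section of $\mathcal Z$ parallel to $\mathcal T$. The gradient of $F$ along such a section is

$$\nabla F=-P(w+e)+O(\delta|e|+\delta|Pw|+r). \tag{2.16}$$

*Step 4: The size of $F$.* With $\sigma=|F|+r|\nabla F|+r^2$, we claim that

$$r|e|^2\le C\sigma\,\big(|e|+r^{1/3}+\sqrt\delta\,\epsilon_k\big). \tag{2.17}$$

Let $C_1$ be a large constant. The claim is immediate if $|e|\le C_1r$, if $|\nabla F|\ge|e|/8$, or if $|F|\ge|e|^2/4$. Suppose none of these holds. For $C_1$ large and $\delta$ small we have $|Qe|\le|e|/4$, and (2.16) gives $|P(w+e)|\le|e|/4$. It follows that $|Pw|\le2|e|$ and $(Pw)^Te\le-|e|^2/2$. Hence

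$$\tfrac14|e|^2\le F-(Pw)^Te=w^TQe\le Cr|w|. \tag{2.18}$$

The symmetry of $D$ and the equation $Ds=b$ give

$$\nu^TD\nu=b^T(\nu-Ps)+s^TPw=O(|e|).$$

A positive semidefinite matrix $M$ satisfies $|M\nu|^2\le|M|\,\nu^TM\nu$. Applying this to $D+C\delta I$, as (2.14) permits, we find

$$|w|^2\le C\big(r^2+|\nu^TD\nu|+\delta|\nu|^2\big)\le C\big(|e|+\delta\epsilon_k^2\big).$$

With (2.18) this yields $|e|^4\le Cr^2(|e|+\delta\epsilon_k^2)$, and so $|e|^2\le Cr(r^{1/3}+\sqrt\delta\,\epsilon_k)$. Since $\sigma\ge r^2$, (2.17) follows.

*Step 5: Integration.* Proposition 4 and the density bound show that $F\ne0$ almost surely and that the mean of $(\sigma/|F|)^\theta$ is at most $C$. Let $\bar\gamma=\max_{\mathcal Z}|e|$. By (2.15) and (2.17), the mean of $\epsilon_{k+2}^\theta$ is at most

$$C\big(\bar\gamma^\theta+r^{\theta/3}+\delta^{\theta/2}\epsilon_k^\theta\big).$$

Finally, $e$ varies by $O(r)$ over $\mathcal Z$, so $\bar\gamma\le\gamma_k+Cr$ for every value of $\xi_j$. This proves (2.11). □

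## 3. Tangential and Superlinear Convergence

Propositions 3 and 5 bound the error ratios and the normal errors in terms of each other, with a small factor in the loop. We close the loop using moments of order less than one. This way of handling occasional small denominators is borrowed from Aizenman and Molchanov [AizM93].

**Proposition 6.** *If **A1**–**A3** hold with $\beta$ sufficiently small, the run is $\theta$-regular with probability at least $1-C\beta^\theta$.*

**Proof:** For an integer $K\ge N$ let

$$X_K=\mathbb E\sum_{k=N}^{\min(\tau,K)}\epsilon_k^\theta,$$

which is finite. Each term not bounded directly by **A3** has an index $i+2$ with $i<\min(\tau,K)$, and Proposition 5 applies to $i$. Summing (2.11) and using (2.10) gives

$$X_K\le C\beta^\theta+C\delta^{\theta/2}X_K.$$

Now fix $\delta$ so small that the preceding propositions hold and $C\delta^{\theta/2}\le1/2$. Letting $K\to\infty$, we obtain

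$$\mathbb E\sum_{k=N}^{\tau}\epsilon_k^\theta\le C\beta^\theta.$$

The sum exceeds $\delta^\theta$ when $\tau$ is finite, so that event has probability at most $C(\beta/\delta)^\theta$. When $\tau=\infty$, Propositions 1(ii) and 3 give all the properties of a $\theta$-regular run. □

The first theorem concerns a nearly accurate initial matrix. In the original coordinates, let $\mathcal U(\beta)$ be the set of pairs $(x_0,B_0)$ satisfying

$$0<|x_0|\le\beta^3,\quad |B_0-\hat B|\le\beta,\quad |Qx_0|\le\beta|x_0|,\quad |x_0|^2\le\beta\,|P(B_0-W)x_0|.$$

The last condition excludes matrices so accurate that the first step is essentially a Newton step.

**Theorem 3.1.** *Let **A1** and **A2** hold, and let $\omega>0$ and $0<\theta<1/2$. There is a constant $C$ such that, for all small $\beta$ and every $(x_0,B_0)\in\mathcal U(\beta)$, the unit-step run on the perturbed problem is $\theta$-regular with probability at least $1-C\beta^\theta$.*

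*Moreover, for almost every $\xi$, the fraction by volume of the pairs in $\mathcal U(2^{-i})$ that give $\theta$-regular runs tends to one as $i\to\infty$.*

**Proof:** In coordinates with $\hat B=I$, the conditions defining $\mathcal U(\beta)$ hold with $C\beta$ in place of $\beta$. The last of them and (2.4) give $\epsilon_1\le C\beta$ for every $\xi$. Thus **A3** holds with $N=0$ and $C\beta$ in place of $\beta$, and Proposition 6 applies.

By Fubini's theorem, the expected fraction of failing pairs in $\mathcal U(2^{-i})$ is at most $C2^{-i\theta}$ for large $i$. These fractions therefore have an almost surely finite sum. □

In practice the initial matrix is not accurate and the first step is not tangential. To treat this case we apply the method to the model problem

$$\min_x\ \tfrac12x^TWx\quad\text{subject to: } A^Tx=0, \tag{3.1}$$

under the following condition.

**A4:** $p\ge2$, both $B_0$ and $B_0-W$ are positive definite, and the $p$ eigenvalues of the form $B_0$ relative to the form $W$ on $\mathcal T$ are distinct.

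The last requirement holds for almost every $B_0$. If the reduced Hessian has distinct eigenvalues and $p\ge2$, then **A4** holds for $B_0=\rho I$ with any $\rho>|W|$.

**Proposition 7.** *Let **A1** and **A4** hold. For almost every $x_0$, the run on (3.1) satisfies $0\ne x_k\in\mathcal T$ for $k\ge1$ and $x_k\to0$, and $B_k$ converges to a matrix satisfying **A2**.*

**Proof:** Clearly $x_k\in\mathcal T$ for $k\ge1$.

*Step 1: $B_k\succeq W$ for all $k$.* This ordering is familiar for undamped updates on convex quadratics; see [RodN21a]. Suppose $B\succeq W$ and put $V=tW+(1-t)B$. Then $B\succeq V\succeq W$, $\bar y=Vs$ and $s^TVs>0$. For every $v$,

$$v^TB_+v=\min_\alpha\,(v+\alpha s)^TB(v+\alpha s)+\frac{(v^TVs)^2}{s^TVs}\ge v^TVv\ge v^TWv.$$

In Steps 2 and 3 we use a basis of $\mathcal T$ that is orthonormal for $W$, and $M_k\succeq I$ denotes the matrix of $B_k$ on $\mathcal T$. A step from $x\in\mathcal T$ takes the form

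$$s=-M^{-1}x,\qquad x_+=-(M-I)s,\qquad \bar y=Ms+tx_+,\qquad M_+=U(M,s,\bar y).$$

*Step 2: No eigenvector is missed.* Call $(M,x)$ *cyclic* if $x$ is orthogonal to no eigenvector of $M$. Equivalently, $\det[x,Mx,\dots,M^{p-1}x]\ne0$. Suppose $(M,x)$ is cyclic. As $p\ge2$, $x$ is not itself an eigenvector, so $x_+\ne0$. We show that $(M_+,x_+)$ is cyclic for any $t>0$ such that $s^T\bar y>0$.

Suppose instead that $M_+v=\mu v$ with $v\ne0$ and $v^Tx_+=0$. Then $v^Ts$, $v^TMs$ and $v^T\bar y$ have a common value $c$, and the secant equation gives $\mu c=c$. If $c\ne0$, then $\mu=1$. Since $s^T\bar y<s^TMs$, we would have

$$|v|^2=v^TMv-\frac{c^2}{s^TMs}+\frac{c^2}{s^T\bar y}>|v|^2.$$

So $c=0$. But then $Mv=\mu v$ and $v^Tx=0$, which contradicts the cyclicity of $(M,x)$.

As a function of $x_0\in\Re^n$, the determinant belonging to $(M_1,x_1)$ is given by one of two rational functions, corresponding to the two formulas for $t$. By **A4** there is an $x_0\in\mathcal T$ with $(M_0,x_0)$ cyclic. At that point both formulas give $t>0$ and $s^T\bar y>0$, so neither rational function vanishes identically. Hence, for almost every $x_0$, all the pairs $(M_k,x_k)$ with $k\ge1$ are cyclic.

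*Step 3: $M_k\to I$.* With $u_k=s_k/|s_k|$ we have

$$\frac{\det M_{k+1}}{\det M_k}=\max\Big\{\zeta,\ \frac1{u_k^TM_ku_k}\Big\}\le1.$$

Because $M_k\succeq I$, it follows that $M_k$ is bounded, that damping occurs finitely often, and that $u_k^T(M_k-I)u_k\to0$. Thus $(M_k-I)u_k\to0$ and $|x_{k+1}|/|x_k|\to0$.

Put $G_k=I-M_k^{-1}\succeq0$. For large $k$, the inverse form of the update gives

$$G_{k+1}=\Pi(u_k)G_k\Pi(u_k),\qquad x_{k+1}=G_kx_k.$$

The ordered eigenvalues of $G_k$ are then nonincreasing. Suppose some have positive limits, the least of which is $\kappa$. For large $k$ the spectrum lies in $[0,\kappa/2]\cup[\kappa,1]$. Let $R_k$ be the spectral projection for $[\kappa,1]$, and let $a_k=|R_ku_k|$. Then $a_k\to0$, and $a_k\le2|R_kx_k|/|x_k|$ for large $k$.

Replacing $u_k$ by the normalization of $(I-R_k)u_k$ changes $\Pi(u_k)G_k\Pi(u_k)$ by $O(a_k)$. (Constants in this paragraph may depend on the run.) The changed matrix has the same spectral gap, and its spectral projection for $[\kappa,1]$ is $R_k$. Hence $|R_{k+1}-R_k|=O(a_k)$, and for large $k$

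$$|R_{k+1}x_{k+1}|\ge\kappa|R_kx_k|-O(a_k|x_{k+1}|)\ge\tfrac\kappa2|R_kx_k|.$$

By cyclicity $R_kx_k\ne0$. So $|x_k|$ has a geometric lower bound, contrary to $|x_{k+1}|/|x_k|\to0$. We conclude that $G_k\to0$.

*Step 4: The full matrix.* Extend the basis so that $W=\operatorname{diag}(I,W_2)$, and write

$$B_k=\begin{pmatrix}M_k&Y_k\\ Y_k^T&\Sigma_k+Y_k^TM_k^{-1}Y_k\end{pmatrix}.$$

When $A^Ts_k=0$, the inverse update leaves $A^TB_k^{-1}A$ unchanged. So the Schur complement $\Sigma_k$ equals a fixed positive definite matrix $\Sigma$ for $k\ge1$. Since $B_k-W\succeq0$,

$$|Y_k|^2\le|M_k-I|\,\big(|\Sigma-W_2|+|Y_k|^2\big).$$

Thus $Y_k\to0$ and $B_k\to\operatorname{diag}(I,\Sigma)$, which satisfies **A2**. □

**Theorem 3.2.** *Let **A1** and **A4** hold. For almost every $v\in\Re^n$, every $\omega>0$ and every $\theta\in(0,1/2)$, the probability that the unit-step run on the perturbed problem from $(x^*+\eta v,B_0)$ is $\theta$-regular tends to one as $\eta\downarrow0$. In particular, so does the probability of tangential and one-step q-superlinear convergence to $x^*$.*

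**Proof:** Let $(\bar x_k,\bar B_k)$ be a run on (3.1) from $(v,B_0)$ as in Proposition 7. Let $\hat B$ be the limit of $\bar B_k$, and use coordinates in which $\hat B=I$.

For each fixed $k$ we have $x_k/\eta\to\bar x_k$ and $B_k\to\bar B_k$ as $\eta\downarrow0$, uniformly in $\xi$. This follows by induction. For matrices in a compact set of positive definite matrices and points near $x^*$, the solution of (1.2) is given by (2.7). The step differs from the model step at the same point and matrix by $O(\eta^2)$, and $y_k=Ws_k+O(\eta^2)$. The model steps are nonzero, and the update (1.3) is continuous and invariant under a common scaling of $s$ and $y$.

Given $\beta>0$, choose $N\ge1$ such that $|\bar B_N-I|\le\beta/2$ and $|\bar x_N|<|\bar x_i|$ for all $i<N$. This is possible because $0\ne\bar x_k\to0$. The points $\bar x_N$, $\bar x_{N+1}$ and $\bar x_{N+2}$ are nonzero and lie in $\mathcal T$. Hence **A3** holds for all small $\eta$.

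By Proposition 6 the probability of failure is then at most $C\beta^\theta$, with $C$ independent of $N$ and $\beta$. Since $\beta$ can be taken arbitrarily small, the theorem follows. □

When the active constraints are affine there are no normal errors. No perturbation is then needed, and the exponent in Proposition 2 can be allowed to tend to zero. The next theorem includes the unconstrained case.

**Theorem 3.3.** *Let **A1** and **A2** hold, let the active constraints be affine, and let $\omega=0$. If $x_0\in\mathcal T$ and $(x_0,B_0)$ is sufficiently close to $(x^*,\hat B)$, then the unit-step iterates satisfy $|x_k-x^*|\le\exp(-ck^2/p)$ for all large $k$, where $c>0$ is an absolute constant.*

**Proof:** We may assume that no iterate equals $x^*$. Then every $\epsilon_k$ is zero and $\tau=\infty$. Proposition 3 uses no randomness. Applying it with $\theta=1/3$ and using (2.3), we get $r_k\le k^{-2k}$ for large $k$.

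Let $M_k$ be the matrix of $B_k$ on $\mathcal T$, and put $G_k=I-M_k^{-1}=O(\delta)$ and $u_k=s_k/|s_k|$. We have $Py_k=s_k+O(r_k|s_k|)$ and $x_{k+1}=G_kx_k+O(r_k^2)$. It follows that

$$G_{k+1}=\Pi(u_k)G_k\Pi(u_k)+O(r_k),$$

$$s_{k+1}-G_ks_k=x_{k+2}-G_kx_{k+1}+O(r_k^2)=O(\delta r_{k+1}+r_k^2).$$

For small $\delta$, Proposition 2 thus applies to $G_k$, with the ratios $|s_{k+1}|/|s_k|$ and with $\eta_k\le k^{-k}$ for large $k$. Use it on the range $K\le k<2K$, with $K$ large and $\theta=48000\,p/K$. Then $|G_K|^\theta+\sum\eta_k^\theta\le2$, so the mean of the $\theta$th powers of the ratios is at most $1/3$. The arithmetic-geometric mean inequality gives

$$|s_{2K}|\le|s_K|\,3^{-K^2/(48000p)}.$$

Since $r_k$ is decreasing and comparable to $|s_k|$, the result follows. □

## 4. Concluding Remarks

We close with several comments on the scope of the results.

1. A $\theta$-regular run has uniformly positive definite matrices and converges tangentially and q-superlinearly. These are the hypotheses on the iteration under which [BogTK93, Proposition 7] asserts the eventual acceptance of unit steps. We have not analyzed runs in which a line search shortens earlier steps.

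2. The exponent $\theta$ can be arbitrarily small. By (2.3), for any prescribed $q$ the runs in Theorems 3.1 and 3.2 can be required to have errors $O(k^{-qk})$. The neighborhoods needed depend on $\theta$, on $\omega$ and on the problem, including its dimension.

3. Tangential convergence here is an effect of the secant update. If $B_k=W$ is used with the correct active set, convergence on the perturbed problem is still quadratic. Suppose some active constraint has a Hessian that is definite on $\mathcal T$. A nearly tangential step then leaves a constraint residual of order $r_k^2$ and an error $O(r_k^2)$, so the following step is not nearly tangential.

4. The perturbation lies in the smoothness class of the classical theory, but in general it is not three times differentiable at $x^*$. If (2.1) is truncated at $j=J$, it is infinitely differentiable, and the run is unchanged until the error falls below $2^{1-J}$. We do not prove that tangential convergence holds for most starting points of a fixed analytic problem.

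5. The condition $\hat B\succeq W$ enters through (2.14), where it controls a cancellation between the tangential and normal parts of $F$. Whether it can be dropped, together with the condition $B_0\succ W$ in Theorem 3.2, is left open.
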